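# PAC-Bayesian Theorems Without Random Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PAC-Bayesian theorem bounds the average error of a set of concepts, and so vouches for a member drawn at random. This paper asks whether a member can instead be chosen deterministically when the concept space has no geometry. For a class of VC dimension $v$ this can be done with a number of further examples growing as $\log^2 v$, where the standard method gives a number growing as $v$. In particular, $O((\log\log n)^2)$ examples suffice to pick, in polynomial time, one of $n$ given concepts that is nearly as good as their average. Every class needs order $\log^* v$ examples for some prior, so the randomness is what frees the PAC-Bayesian theorems from VC dimension.

## 1 INTRODUCTION

There are two ways of turning a large set of well-fitting concepts into a performance guarantee. Shawe-Taylor and Williamson [13] take a ball in a parameter space and bound the error of its center. McAllester [10] takes any set of large prior measure and bounds the average error of its members. The second approach needs neither geometry nor VC dimension, but it certifies a random draw rather than a particular concept. McAllester sets this difference aside when comparing the two. Here we ask what the difference is worth. Can a deterministic algorithm choose, from an arbitrary set of concepts, a member about as good as the average?

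Work on derandomizing PAC-Bayesian bounds usually assumes additional structure, such as a margin [8] or a smooth loss [9]. Bounds like those of Blanchard and Fleuret [2] apply to a single concept, but that concept is still drawn at random. The majority vote is deterministic and at most doubles the error rate. However, it is generally not a member of the class, and it is not defined for general losses.

The best general method we know of combines two standard steps. One first replaces the set by a finite list, as in Newman [12] or Moran and Yehudayoff [11], and then validates the list on fresh examples. The number of examples grows as $\log d$, where $d$ is the dual VC dimension. This can be of the order of the VC dimension $v$ itself.

We reduce $\log d$ to $(\log\log d)^2$, and hence $v$ to $\log^2 v$, for arbitrary priors and bounded losses. We also show that every class of VC dimension $v$ has a prior for which order $\log^* v$ examples are necessary. A class therefore admits deterministic selection with a sample size independent of the prior exactly when its VC dimension is finite. Finally, we show that a rule which looks only at the set, as the center of a ball does, can be forced to pay the full order $v$. We do not determine the exact rate between $\log^* v$ and $\log^2 v$.

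One might expect the algorithm to extract random bits from its input, in the manner of Goldreich and Wigderson [5]. But if the distribution is supported on $k^2$ points then a sample of size $k$ holds at most $2k\log_2 k$ bits. For $k$ near $(\log\log n)^2$ this is far too few to name a random one of $n$ concepts. The algorithm instead ensures that, of any two samples, at least one leads to a choice that is good for the other.

## 2 NOTATIONAL CONVENTIONS

We follow the notation of [10]. There is a prior $P$ on concepts and a loss $l(c,x)\in[0,1]$, measurable in $c$, for each concept $c$ and example $x$. To avoid questions of measurability we take the set of examples to be countable. Samples are IID. We write $\bar l(c)$ for $E_x\,l(c,x)$, and $\forall^\delta S\ \Phi(S)$ when $\Phi(S)$ has probability at least $1-\delta$.

For a set $U$ with $P(U)>0$, the quantities $l(U,x)$ and $\bar l(U)$ are averages under the prior restricted to $U$. A *list* $L$ is a finite sequence of concepts, possibly with repetitions, and $l(L,x)$ and $\bar l(L)$ are averages over its entries. In concept learning an example is a labeled instance, the loss is 0 or 1, and we write $\epsilon$ for $\bar l$.

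The *dual dimension* $d$ is the VC dimension of the family of sets $\{c: l(c,x)>\theta\}$, where $x$ is an example and $\theta\in[0,1)$ is rational. In concept learning over a class of VC dimension $v$ we have $d<2^{v+1}$ [1]. The same holds for general losses with $v$ the pseudo-dimension.

A *selection rule* for $U$ is a function from sequences of $k$ examples to members of $U$. It may depend on the order of the examples. The letter $C$ denotes absolute constants, and $\log^*$ is the iterated binary logarithm. For $0<\delta<1$ we abbreviate

$$\lambda=\ln\frac{2k}{\delta},\qquad D=\ln\ln(d+16).$$

Note that $1\le D\le C\ln(v+2)$.

## 3 THREE THEOREMS ON DETERMINISTIC SELECTION

We begin with a preliminary theorem recording what the standard method gives. Both of its steps will be used again.

**Preliminary Theorem 1** *Suppose $d$ is finite. For any $U$ with $P(U)>0$ and any $k$ there is a selection rule $f$ such that, for any distribution on examples and any $\delta$, the following holds for a sample $T$ of size $k$, where $\xi=(\ln(d+1)+\lambda)/k$.*

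$$\forall^\delta T\quad \bar l(f(T))\le \bar l(U)+C\sqrt{\bar l(U)\,\xi}+C\xi$$

The theorem of Vapnik and Chervonenkis [18] implies that, for any probability measure and any countable family of measurable sets of VC dimension $d$, some list of at most $C(d+1)^3k^3$ points gives every set in the family a frequency within $1/k$ of its probability. Apply this to the prior restricted to $U$ and integrate over $\theta$. We get a list $L_0$ of at most that many members of $U$ such that

$$l(L_0,x)\le l(U,x)+\frac1k\quad\text{for every }x. \tag{1}$$

This list does not depend on the distribution of examples.

Now let $L$ be any list of length $n$ and let $\zeta=\ln(2n/\delta)/k$. By Bernstein's inequality and the union bound, with probability at least $1-\delta$ every entry $c$ has empirical loss within $\sqrt{2\bar l(c)\zeta}+\zeta$ of $\bar l(c)$. Some entry has expected loss at most $\bar l(L)$. Comparing it with the first entry $c$ of least empirical loss and solving the resulting quadratic inequality gives

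$$\bar l(c)\le \bar l(L)+6\sqrt{\bar l(L)\,\zeta}+9\zeta. \tag{2}$$

Taking $L=L_0$ proves the preliminary theorem.

The first main theorem replaces $\ln d$ by about $(\ln\ln d)^2$ and removes the dimension from under the square root.

**Theorem 1** *Suppose $d$ is finite. For any $U$ with $P(U)>0$ and any $k$ there is a selection rule $f$ such that, for any distribution on examples and any $\delta$, the following holds for a sample $T$ of size $k$.*

$$\forall^\delta T\quad \bar l(f(T))\le \bar l(U)+C\sqrt{\frac{\bar l(U)\,\lambda}{k}}+C\,\frac{D(D+\lambda)}{k}$$

*The same holds for any list of $n$ concepts in place of $U$, with $D=\ln\ln(n+16)$. In that case $f$ is computable in polynomial time from the table of losses of the $n$ concepts on the $k$ examples.*

The set $U$ may be chosen in any way from an earlier sample, so theorem 1 can be appended to either of the main theorems of [10]. For example, the first of those theorems states that, with probability at least $1-\delta$, every set $U$ of positive measure consistent with $m$ examples has $\epsilon(U)\le(\ln\frac1{P(U)}+\ln\frac1\delta+2\ln m+1)/m$. With $k=m$ further examples we obtain one definite concept $c\in U$ such that, with probability at least $1-2\delta$, the following holds for all $0<\beta\le1$.

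$$\epsilon(c)\le\frac{(1+\beta)\ln\frac1{P(U)}+C\left(D^2+D\lambda+\lambda/\beta\right)}{m}$$

Theorem 1 follows by repeated use of a lemma which shortens a list without much raising its average loss.

**Shortening Lemma:** *Let $1\le b\le k$. There is a deterministic procedure which takes a list $L$ of length $n$ and a batch $B$ of $b$ examples and returns a list $L'$ of at most $10^6k^{16}n^{4/5}$ members of $L$. For any distribution on examples and any $u>0$ it satisfies*

$$P_B\left(\bar l(L')>\bar l(L)+\frac2k+\frac ub\right)\le 2e^{-u}.$$

*Given the losses on $B$, it runs in time polynomial in their description and in $k$.*

The lemma is proved in section 4. To prove theorem 1, let $R=\lceil5D\rceil$. We can assume $k\ge 2R$, since otherwise the bound is trivial for large $C$. Take from the sample $R$ disjoint batches of size $b=\lfloor k/(2R)\rfloor\ge k/(4R)$. At least $k/2$ examples remain. Start from the list $L_0$ of (1), or from the given list, and obtain $L_i$ by shortening $L_{i-1}$ with the $i$th batch.

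Let $n_i$ be the length of $L_i$ and let $G=(10^6k^{16})^5$. The lemma gives $n_i/G\le(n_{i-1}/G)^{4/5}$. We have $n_0/G\le C(d+1)^3$ and $(5/4)^R\ge\ln(d+16)$, with $n$ in place of $d$ in the case of a given list. Hence $n_R\le CG$, and so $\ln n_R\le C\ln 2k$.

Next let $Y_i=b(\bar l(L_i)-\bar l(L_{i-1})-2/k)$. Conditioned on the earlier batches, the lemma gives

$$E\,e^{Y_i/2}\le 1+\int_0^\infty \tfrac12e^{u/2}\cdot 2e^{-u}\,du=3.$$

So $E\exp(\frac12\sum_iY_i)\le3^R$. By Markov's inequality and (1), the following holds with probability at least $1-\delta/2$.

$$\bar l(L_R)\le\bar l(U)+\Delta,\qquad \Delta=\frac{2R+1}{k}+\frac{8R}{k}\left(R\ln3+\ln\frac2\delta\right)$$

Finally, choose an entry of $L_R$ using the remaining examples and apply (2) with $\delta/2$ in place of $\delta$. Here $\zeta\le C\lambda/k$. The theorem follows from $\Delta\le CD(D+\lambda)/k$ and $\sqrt{(\bar l(U)+\Delta)\zeta}\le\sqrt{\bar l(U)\zeta}+\Delta+\zeta$. Every list has length at most $\max(n_0,G)$, which gives the running time.

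We next show that the dimension cannot be dropped, even in realizable concept learning. Define the *frequency class* to have concepts $c\in[0,1]$ under the uniform prior. An instance is a pair $(a,N)$ of positive integers, and $c$ accepts it if $ac$ is within $1/N$ of an integer.

**Theorem 2**

*(a) Let $0<\alpha<1$ and let $f$ be any selection rule for the frequency class, using any number $k$ of examples. There are a target in the class and a distribution such that the concepts of error zero have prior measure at least $1-\alpha$, while $\epsilon(f(T))\ge1-\alpha$ for every possible sample $T$.*

*(b) Let $0<\alpha\le1/2$ and let $v$ be sufficiently large in terms of $\alpha$. For $k\le(\log^*v)/(25\alpha)$, every class of VC dimension at least $v$ contains a finite set $U$ with the following property under the uniform prior on $U$. For any selection rule $f$ for $U$ there are a target in $U$ and a distribution such that $\epsilon(U)\le\alpha^2$, while $\epsilon(f(T))\ge\alpha$ with probability at least $1/2$.*

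In part (a), a random concept is almost certainly perfect before any data are seen, yet no deterministic learner succeeds at any sample size. Both parts cover every deterministic algorithm whose output lies in the support of the prior, however it divides its sample.

The proof uses a backward choice of the kind found in Shelah [14] and in the study of hat guessing games [3]. Call a finite set $A$ of instances a *$q$-cover* if, for any $q$ or fewer concepts in the range of $f$, some instance in $A$ is accepted by all of them. Suppose that $A_1,\dots,A_r$ are such that $A_j$ is a $q_j$-cover, where

$$q_j\ge(r+1)^k\,|A_1|\cdots|A_{j-1}|. \tag{3}$$

Fix any instance $x_0$. Given $x_j\in A_j$ for $1\le j\le r$ and an index sequence $I\in\{0,\dots,r\}^k$, let $T_I$ be the corresponding sequence of instances, all labeled negative. We claim that the $x_j$ can be chosen so that

$$f(T_I)\text{ accepts }x_j\text{ whenever }1\le j\le r\text{ and }j\text{ does not occur in }I. \tag{4}$$

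Choose $x_r,x_{r-1},\dots,x_1$ in that order. When $x_j$ is to be chosen, consider the concepts $f(T_I)$ for all $I$ omitting $j$ and all possible values of $x_1,\dots,x_{j-1}$. By (3) there are at most $q_j$ of them. Let $x_j\in A_j$ be accepted by all of them. This proves (4).

For part (a), take integers $r\ge k/\alpha$ and $N\ge2r/\alpha$. Dirichlet's simultaneous approximation theorem states that for any reals $c_1,\dots,c_q$ there is an integer $1\le a\le N^q$ with every $ac_i$ within $1/N$ of an integer. So $\{(a,N):a\le N^q\}$ is a $q$-cover, and (3) can be satisfied. Each $x_j$ is accepted by a set of concepts of measure $2/N$. The concepts rejecting all of $x_1,\dots,x_r$ therefore have measure at least $1-\alpha$. Take one of them as the target, and draw $x_j$ with $j$ uniform in $\{1,\dots,r\}$. All of these concepts have error zero. By (4), the output of $f$ has error at least $1-k/r\ge1-\alpha$.

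For part (b), let $r=\lfloor(\log^*v)/3\rfloor$, so that $k\le r/(8\alpha)$ for large $v$. Let $N$ and $q_1$ be the least powers of two with $N\ge r/\alpha$ and $q_1\ge(r+1)^k$. Define

$$n_1=Nq_1,\qquad n_{j+1}=n_j2^{n_j},\qquad q_j=n_j/N,\qquad n=n_r.$$

For large $v$ we have $\log^*n_1\le r$. Since $n_{j+1}\le2^{2^{n_j}}$, we get $\log^*2^n<3r\le\log^*v$, and so $2^n<v$. The class thus shatters a set of instances $x_E$ indexed by the subsets $E$ of $\{1,\dots,n\}$. Let $U=\{c_1,\dots,c_n\}$, where $c_i$ accepts $x_E$ exactly when $i\in E$.

Divide $\{1,\dots,n\}$ into $n_j$ equal cells, and let $A_j$ consist of the $x_E$ with $E$ a union of $q_j$ cells. This is a $q_j$-cover of size at most $2^{n_j}$, so (3) holds. Take $x_0=x_\emptyset$ and choose $x_1,\dots,x_r$ as in (4). Each of these $r$ instances is accepted by a fraction $1/N$ of $U$. Since $r<N$, some member of $U$ rejects them all, and we make it the target.

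Draw index $0$ with probability $1-2\alpha$ and each other index with probability $2\alpha/r$. Then $\epsilon(U)=2\alpha/N\le\alpha^2$. The expected number of nonzero indices in the sample is $2\alpha k\le r/4$. With probability at least $1/2$ there are at most $r/2$ of them, and then (4) gives $\epsilon(f(T))\ge\alpha$. This completes the proof.

The last theorem shows that the rule in theorem 1 needs to see examples. Define a *center* to be any function $\gamma$ assigning to each nonempty set $U$ a member $\gamma(U)\in U$. One might hope for a center such that the bound of [10] for all consistent sets holds, with a small penalty, for $\epsilon(\gamma(U))$. Define the *subset class* to have concepts $1,\dots,n$ under the uniform prior, where $n=2^v$. Its instances are the subsets of $\{1,\dots,n\}$, and $c$ accepts $x$ if $c\in x$. This class has VC dimension $v$.

**Theorem 3** *Let $n$ be sufficiently large. For any center $\gamma$ on the subset class and any $m$, there are a target in the class and a distribution such that, with probability at least $1-1/e$ over a sample of size $m$, some set $U$ of consistent concepts has $P(U)\ge1/2$ and*

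$$\epsilon(\gamma(U))\ge1-\left(\frac{6\ln n}{n}\right)^{1/m}.$$

For $m\ge v$ the right side is of order $v/m$. By the union bound, with probability at least $1-\delta$ every consistent concept has error at most $1-(\delta/n)^{1/m}$. So no center does appreciably better than an arbitrary consistent concept. The proof rests on the following lemma, proved in section 5.

**Mutual Containment Lemma:** *Let $\Omega$ be a finite set, let $K$ and $t$ be positive integers, and let $g$ map the subsets of $\Omega$ of size at most $tK$ to elements of $\Omega$. Then there are $J\ge K|\Omega|^{-1/t}$ such subsets $E_1,\dots,E_J$ with $g(E_j)\in E_i$ for all $i\ne j$.*

Apply the lemma with $\Omega=\{1,\dots,n\}$, $g(E)=\gamma(\Omega\setminus E)$, $t=\lceil\ln n\rceil$ and $K=\lfloor n/(2t)\rfloor$. For large $n$ we get $J\ge K/e\ge n/(6\ln n)$. The sets $U_i=\Omega\setminus E_i$ have measure at least $1/2$. Each contains its own center and none of the other centers. In particular the centers are distinct, and some concept is not among them. Take such a concept as the target.

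Draw an instance by including each center independently with probability $1-J^{-1/m}$, and including nothing else. This probability is then the error rate of each center. The set $U_i$ is consistent exactly when its center appears in none of the $m$ instances. These $J$ events are independent and each has probability $1/J$. So one of them occurs with probability at least $1-1/e$, which proves theorem 3.

## 4 THE SHORTENING LEMMA

The proof has three steps. We construct a large family of short lists, of which only a few are bad for any one example. We then define an asymmetric relation on the family in which any few members are all beaten by another. Finally we compare two independent batches. The first step is a standard use of concatenated codes [16, 17]. Relations of the kind used in the second step go back to a question of Schütte answered by Erdős [4].

Let $M$ be the least power of two with $M^5\ge n$. Let $s=4Mk^3$ and $t=ks$. Let $F$ be the field of characteristic two whose order $q$ satisfies

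$$100M^2k^8<q\le200M^2k^8.$$

Let $\tau$ be an additive map from $F$ onto a binary vector space $Z$ of size $M$. Fill an array $c(y,h,z)$, indexed by $y,h\in F$ and $z\in Z$, by running through $L$ cyclically. The array has $q^2M\ge kn$ cells, so on every example its average loss is within $1/k$ of that of $L$.

Each polynomial $p$ over $F$ of degree at most $\ell=2t+1$ determines a list

$$L_p=\big(\,c(y,\,h,\,\tau(h\,p(y)))\,\big)_{y,h\in F}.$$

Since $M\le2n^{1/5}$, its length is $q^2\le10^6k^{16}n^{4/5}$. Call $p$ *bad* for $x$ if $l(L_p,x)$ exceeds the average loss of the array on $x$ by more than $1/k$.

We first show that at most $s$ polynomials are bad for any given $x$. For $y,w\in F$ define the following, where $h$ and $z$ are uniform.

$$\phi(y,w)=E_h\,l(c(y,h,\tau(hw)),x)-E_{h,z}\,l(c(y,h,z),x)$$

Let $W_y=\{w:\phi(y,w)>1/(2k)\}$. We bound its size by the argument of the leftover hash lemma [7]. For $w\ne w'$ the element $h(w-w')$ is uniform, so $\tau(hw)=\tau(hw')$ with probability $1/M$. If $W_y$ is nonempty and $w$ is uniform on it, the pair $(h,\tau(hw))$ therefore has collision probability at most $(1/|W_y|+1/M)/q$. By the Cauchy-Schwarz inequality, its total variation distance from the uniform distribution on $F\times Z$ is at most $\frac12\sqrt{M/|W_y|}$. By the definition of $W_y$, this distance exceeds $1/(2k)$. Hence $|W_y|<Mk^2$.

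There are thus at most $H=qMk^2$ points $(y,w)$ with $w\in W_y$. If $p$ is bad then $E_y\,\phi(y,p(y))>1/k$. Since $\phi\le1$, the graph of $p$ passes through at least $A=q/(2k)$ of these points. We have $8\ell Mk^4\le96M^2k^8<q$, which says that $A^2>2\ell H$.

Two distinct graphs share at most $\ell$ points. If there were $j=s+1=2H/A+1$ bad polynomials, the number of points they cover would be at least

$$jA-\binom j2\ell=j\left(A-\frac{H\ell}{A}\right)>\frac{jA}{2}>H,$$

which is impossible. So at most $s$ polynomials are bad for $x$.

The bad polynomials can also be found quickly. Given at most $H$ points of $F^2$ with $A^2>2\ell H$, Reed-Solomon list decoding [15, 6] finds all polynomials of degree at most $\ell$ through at least $A$ of them, deterministically and in time polynomial in $H$ and $q$. Each candidate can then be tested directly.

We now define the relation. Split the $2t+2$ coefficients of $p$ into two vectors $p_0,p_1\in F^{t+1}$. Call $p$ *admissible* if $p_0\ne0$. Say that $p$ *beats* $p'$ if

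$$p_0\cdot p_1'=0\quad\text{and}\quad p_0'\cdot p_1\ne0.$$

It is impossible that $p$ beats $p'$ and $p'$ beats $p$.

Given any $t$ or fewer admissible polynomials $p'$, we can construct an admissible $p$ that beats them all. For $p_0$, take a nonzero solution of the equations $p_0\cdot p_1'=0$. One exists because there are at most $t$ equations in $t+1$ unknowns. For $p_1$, take $(1,\theta,\dots,\theta^t)$ with $\theta\in F$. Each $p_0'\cdot p_1$ is a nonzero polynomial in $\theta$ of degree at most $t$. Since $t^2=16M^2k^8<q$, some $\theta$ makes all of them nonzero.

The procedure is now as follows. Given the batch $B$, list the admissible polynomials that are bad for some example in $B$. There are at most $bs\le t$ of them. Construct an admissible $p_B$ beating all of them, and return $L'=L_{p_B}$.

Let $e(B)=P_x(p_B\text{ is bad for }x)$. Losses lie in $[0,1]$, so

$$\bar l(L')\le\bar l(L)+\frac2k+e(B).$$

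It remains to bound $\rho=P_B(e(B)>u/b)$. Let $B$ and $B'$ be independent batches. If $p_B$ is bad for some example in $B'$ then $p_{B'}$ beats $p_B$. The same holds with the batches exchanged, and both cannot happen. So at least one of the two polynomials is bad for no example in the other batch.

For a fixed $B$ with $e(B)>u/b$, the probability that $p_B$ is bad for no example in $B'$ is $(1-e(B))^b\le e^{-u}$. By symmetry and the union bound we have

$$\rho^2=P_{B,B'}\left(e(B)>\frac ub\ \text{ and }\ e(B')>\frac ub\right)\le2\rho\,e^{-u}.$$

Hence $\rho\le2e^{-u}$, which proves the lemma.

## 5 THE MUTUAL CONTAINMENT LEMMA

Given a distribution $\pi$ on $\Omega$, let a *block* be a sequence of $K-1$ independent draws from $\pi$. Let $E$ be the set of elements appearing in $t$ independent blocks. The distribution of $g(E)$ is a continuous function of $\pi$. By Brouwer's fixed point theorem we can choose $\pi$ so that $g(E)$ itself has distribution $\pi$.

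Say that a block *fits* $a\in\Omega$ if its elements all lie in some set $E'$ of size at most $tK$ with $g(E')=a$. Let $\sigma(a)$ be the probability that a random block fits $a$. When $g(E)=a$, all $t$ blocks fit $a$. So $\pi(a)\le\sigma(a)^t$, and convexity gives

$$\sum_a\pi(a)\sigma(a)\ge\sum_a\pi(a)^{1+1/t}\ge|\Omega|^{-1/t}.$$

Now draw $a_1,\dots,a_K$ independently from $\pi$. Keep the index $i$ if the block formed by the other $K-1$ draws fits $a_i$. The expected number of indices kept is at least $K|\Omega|^{-1/t}$, so we can fix an outcome in which at least this many are kept. For each kept $i$ there is a set $E_i$ of size at most $tK$ with $g(E_i)=a_i$ which contains $a_j$ for every $j\ne i$. These are the required sets.

## 6 DISCUSSION

Passing from the average over a set to a definite member has a price that depends on what the chooser may use. With random bits, no dimension enters. With the set alone, the price can be of order $v/m$. With $k$ further examples and no random bits, the price lies between order $(\log^*v)/k$ and order $(\log^2v)/k$, apart from the terms in $\lambda$.

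The main open question is where the truth lies between the last two rates. Shortening one example at a time cannot be made much faster. Suppose a procedure for the subset class maps one example to a list of length $q$. Apply the mutual containment lemma with $\Omega$ the set of such lists and $t=\lceil q\ln n\rceil$. Let $g(E)$ be the output on the negative instance consisting of all concepts that appear in $E$. Under the uniform distribution on the resulting instances, the class has average error at most $tKq/n$, while every output list has average error at least $1-e/K$. So a single example cannot usefully shorten a list of length $n$ to length $o(\sqrt{n/\ln n})$. We do not know how to extend this argument to procedures that use many examples jointly.

The exponents in section 4 have not been optimized, and the algorithm is not practical as it stands. It would also be useful to know whether the examples used to choose $U$ can be used again to choose its member.
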